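\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Ys}{\mathsf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ths}{{\theta_\star}}
\newcommand{\lik}{\mathsf{L}}
\newcommand{\lnp}{\ln^{+}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A short proof of the convergence of the maximum likelihood estimator in observation-driven models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Douc, Roueff and Sim \cite{DRS} on the almost sure convergence of the maximum likelihood estimator (MLE) in observation-driven models. The usual central step, a uniform approximation of the log-likelihood by a stationary one, is eliminated: the length of the observed past is treated as one more parameter in Wald's compactness argument. As a result, the Lipschitz condition on the log-density is needed at the true parameter only. A direct proof of the ergodicity theorem of \cite{DRS} is also given.
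\end{abstract}

\section{Introduction}

In an observation-driven time series, the law of each observation is governed by a hidden variable, which is updated by a deterministic function of its previous value and the previous observation. The notion goes back to \cite{Cox} and covers the GARCH$(1,1)$ process as well as many models for counts. The convergence of the MLE was studied in a general setting in \cite{DDM}. Douc, Roueff and Sim \cite[Theorem~1]{DRS} then allowed the observation kernel to depend on the parameter, under explicit conditions which they applied to the NBIN-GARCH, NM-GARCH and threshold INGARCH models. The extension to higher orders in \cite{SDR} is obtained by reduction to that theorem.

The difficulty is that the hidden recursion is started at an arbitrary point, so that the terms of the log-likelihood are not stationary. The proofs that we know for such models, see \cite{FZ}, \cite{SM}, \cite{DDM}, \cite{DRS} and \cite{BGKW}, deal with this in two stages. They first show that the log-likelihood is close to a stationary version of itself, uniformly in the parameter. They then apply the argument of Wald \cite{Wald} or Pfanzagl \cite{Pf} to the stationary version.

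We show that the first stage can be left out. To reject a wrong parameter $\theta$, an upper bound on the likelihood near $\theta$ is enough. Wald bounds each term by its supremum over nearby parameters. We take the supremum over nearby parameters \emph{and over all long enough pasts}. This bound is stationary by construction, and it decreases to the right limit by continuity alone. The effect of the starting point then has to be estimated at the true parameter only, where one can compare directly with the hidden chain.

The ingredients have a history. Suprema over long pasts are the device behind the ergodic theorem of Maker \cite{Maker} and Breiman \cite{Br}. For hidden Markov models, it was observed in \cite{DMOH} that the normalized log-likelihood need only converge at the true parameter; the upper bound there comes from submultiplicativity and a transition density for the hidden chain, which is not available here. Our contribution is to merge the suprema of Wald and Maker, which dispenses with the uniform approximation.

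Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} states the convergence theorem and, as a complement, the ergodicity theorem that serves to check its first two assumptions. Section~\ref{sec:ex} gives a model covered by our proof in which the uniform approximation is false. The two proofs, which are independent of each other, are in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

We keep the setting and the labels of \cite{DRS}. The hidden space $(\Xs,\dd)$ is a complete separable metric space, the observation space $\Ys$ is a Borel space with a $\sigma$-finite measure $\nu$, and the parameter space $(\Theta,\Delta)$ is a compact metric space. Each $\theta\in\Theta$ comes with a measurable map $(x,y)\mapsto\psi^\theta_y(x)$ from $\Xs\times\Ys$ to $\Xs$, and with a probability kernel $G^\theta(x;\dd y)=g^\theta(x;y)\,\nu(\dd y)$ whose density is everywhere positive.

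\begin{definition}
The \emph{observation-driven model} with parameter $\theta$ is the Markov chain $(X_k,Y_k)$ with kernel
\[
K^\theta((x,y);\dd x'\dd y')=\delta_{\psi^\theta_y(x)}(\dd x')\,G^\theta(x';\dd y'),
\]
of which only the component $Y_k$ is observed.
\end{definition}

Write $y_{s:t}=(y_s,\dots,y_t)$ and $\psi^\theta\langle y_{s:t}\rangle=\psi^\theta_{y_t}\circ\dots\circ\psi^\theta_{y_s}$, which is the identity if $s>t$. For a starting point $x_1\in\Xs$, the normalized log-likelihood and the MLE are
\begin{equation}\label{eq:mle}
\lik_n^\theta=\frac1n\sum_{k=1}^n\ln g^\theta\bigl(\psi^\theta\langle Y_{1:k-1}\rangle(x_1);Y_k\bigr),
\qquad \hat\theta_n\in\argmax_{\theta\in\Theta}\lik_n^\theta .
\end{equation}
The data are taken in the stationary regime, which is defined by the following assumption.
\begin{description}
\item[(A-1)] Each $K^\theta$ has exactly one invariant probability $\pi^\theta$.
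\end{description}
We let $\pi_1^\theta$ be its marginal on $\Xs$, $\PP^\theta$ the law of the stationary chain indexed by $\mathbb Z$, and $\tilde\PP^\theta$ the law of its component $(Y_k)_{k\in\mathbb Z}$. The notation $f\lesssim V$ means that $|f|\le cV$ for some constant $c$.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

The predictive density given the infinite past is
\begin{equation}\label{eq:p}
p^\theta(y\,|\,y_{-\infty:0})=\lim_{m\to\infty}g^\theta\bigl(\psi^\theta\langle y_{-m:0}\rangle(x_1);y\bigr),
\end{equation}
with the value $\infty$ if there is no limit. For a true parameter $\ths\in\Theta$, put
\[
\Lambda(\theta)=\tilde\EE^{\ths}\bigl[\ln p^\theta(Y_1\,|\,Y_{-\infty:0})\bigr],
\qquad \Theta_\star=\argmax_{\theta\in\Theta}\Lambda(\theta).
\]
The proof will show that $\Lambda$ is well defined, with values in $[-\infty,\infty)$. The next property is part of the conclusion of the theorem.
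\begin{description}
\item[(B-1)] For all $\theta,\ths\in\Theta$, the function $p^\theta(\cdot\,|\,Y_{-\infty:0})$ is $\tilde\PP^\ths$-a.s.\ a probability density. For $\theta=\ths$, it is the conditional density of $Y_1$ given $Y_{-\infty:0}$ under $\tilde\PP^\ths$.
\end{description}

\subsection{Convergence of the MLE}

The remaining assumptions of \cite[Theorem~1]{DRS} read as follows.
\begin{description}
\item[(A-2)] A function $\bar V:\Xs\to\mathbb R_+$ satisfies $\pi_1^\theta(\bar V)<\infty$ for every $\theta$.
\item[(B-2)] For each $y$, the map $(\theta,x)\mapsto g^\theta(x;y)$ is continuous.
\item[(B-3)] For each $y$, the map $(\theta,x)\mapsto\psi^\theta_y(x)$ is continuous.
\item[(B-4)] There are $x_1\in\Xs$, a closed set $\Xs_1\subseteq\Xs$, constants $\varrho\in(0,1)$ and $C\ge0$, and nonnegative measurable functions $\bar\psi$ on $\Xs_1$, $H$ on $\mathbb R_+$ and $\bar\phi$ on $\Ys$ such that, for all $\theta\in\Theta$, $x,x'\in\Xs_1$ and $y\in\Ys$:
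\begin{enumerate}[label=(\roman*)]
\item $\psi^\theta_y$ maps $\Xs$ into $\Xs_1$;
\item $g$ is bounded on $\Theta\times\Xs_1\times\Ys$;
\item $\dd\bigl(\psi^\theta\langle y_{1:n}\rangle(x_1),\psi^\theta\langle y_{1:n}\rangle(x)\bigr)\le\varrho^n\bar\psi(x)$ for all $n\ge0$, $y_{1:n}\in\Ys^n$;
\item $\bar\psi$ is locally bounded;
\item $\bar\psi(\psi^\theta_y(x_1))\le\bar\phi(y)$;
\item $\displaystyle\Bigl|\ln\frac{g^\theta(x;y)}{g^\theta(x';y)}\Bigr|\le H(\dd(x,x'))\,\ee^{C(\dd(x_1,x)\vee\dd(x_1,x'))}\,\bar\phi(y)$;
\item $H(u)=O(u)$ as $u\to0$;
\item $G^\theta\lnp\bar\phi\lesssim\bar V$ if $C=0$, and $G^\theta\bar\phi\lesssim\bar V$ if $C>0$.
\end{enumerate}
\end{description}

\begin{theorem}\label{thm:mle}
Suppose that \textup{(A-1), (A-2), (B-2), (B-3)} and \textup{(B-4)} are satisfied, and use the point $x_1$ of \textup{(B-4)} in \eqref{eq:mle} and \eqref{eq:p}. Then \textup{(B-1)} holds and, for every $\ths\in\Theta$,
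\[
\lim_{n\to\infty}\Delta(\hat\theta_n,\Theta_\star)=0\qquad\tilde\PP^\ths\text{-a.s.}
\]
\end{theorem}

Section~\ref{sec:proof-mle} contains the proof.

\begin{remark}\label{rem:weak}
The proof uses less than is assumed. It needs neither (B-4)(iv) nor the closedness of $\Xs_1$. For a given $\ths$, it uses (A-1), (A-2), (B-4)(vi) and (B-4)(viii) at $\theta=\ths$ only.
\end{remark}

\begin{remark}
Steps~1 and~2 of the proof construct $p^\theta$ and give (B-1) essentially as in \cite{DRS}. From there, \cite{DRS} establishes the uniform approximation (its condition (B-5)), deduces the continuity of $\theta\mapsto p^\theta$ from it by a subsequence argument, and concludes by quoting a general consistency theorem from \cite{DDM}. All three, including the proof of the quoted theorem, are replaced by Steps~3 and~4. Step~3 is what remains of (B-5), namely one inequality at one parameter.
\end{remark}

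\subsection{Ergodicity}

Assumptions (A-1) and (A-2) can be checked one parameter at a time, so $\theta$ is omitted here. Let $Rf(x)=\int f(\psi_y(x))\,G(x;\dd y)$ be the kernel of the hidden chain. The conditions of \cite{DRS} are the local compactness of $\Xs$, called (A-3), which we do not need, and the following ones.
\begin{description}
\item[(A-4)] $RV\le\lambda V+\beta$ for some $\lambda\in(0,1)$, $\beta\ge0$ and some $V:\Xs\to\mathbb R_+$ with compact sublevel sets.
\item[(A-5)] $Rf$ is continuous whenever $f$ is bounded and continuous.
\item[(A-6)] There is $x_0\in\Xs$ such that $\sum_{m\ge1}R^m(x;\mathcal N)>0$ for every $x\in\Xs$ and every neighborhood $\mathcal N$ of $x_0$.
\item[(A-7)] There is $\rho\in(0,1)$ such that every $\psi_y$ is $\rho$-Lipschitz.
\item[(A-8)] There are measurable maps $\alpha:\Xs^2\to[0,1]$, $\phi:\Xs^2\to\Xs$ and $W:\Xs^2\to[1,\infty)$, and a constant $b\ge0$, such that for all $x,x',y$:
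\begin{enumerate}[label=(\roman*)]
\item $g(x;y)\wedge g(x';y)\ge\alpha(x,x')\,g(\phi(x,x');y)$;
\item $W(x,\cdot)$ is bounded near $x$;
\item $1-\alpha(x,x')\le\dd(x,x')\,W(x,x')$;
\item $\int W(\psi_y(x),\psi_y(x'))\,G(\phi(x,x');\dd y)\le W(x,x')+b$.
\end{enumerate}
\end{description}

\begin{theorem}\label{thm:erg}
Under \textup{(A-4)--(A-8)}, the kernel $K$ has exactly one invariant probability $\pi$, and $\pi_1(\bar V)<\infty$ whenever $\bar V\lesssim V$.
\end{theorem}

In \cite{DRS} this is derived from the asymptotic strong Feller criterion of \cite{DDM}. The direct proof in Section~\ref{sec:proof-erg} compares ergodic averages along trajectories that approach each other, as in the asymptotic coupling method of \cite{HMS}. Its estimate \eqref{eq:D} is a form of the bound of \cite{DDM} on the probability that a coupling ever fails. Related couplings are used in \cite{DN}.

\section{An example}\label{sec:ex}

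The following model shows that (B-4)(vi) cannot be dropped at the true parameter, and that the uniform approximation can fail in the setting of Remark~\ref{rem:weak}. Take $\Theta=\{0,1\}$, $\Xs=\Xs_1=[0,1]$, $\Ys=\{1,2,\dots\}$ with the counting measure, $\psi^\theta_y(x)=x/2$, $x_1=1$ and
\[
g^0(x;y)=2\cdot3^{-y},\qquad g^1(x;y)=c(x)\,2^{-y}\exp\bigl(-x\,4^{3^y}\bigr).
\]
The normalizing factor $c$ is continuous on $[0,1]$, with $c(0)=1$. With $\varrho=1/2$, $\bar\psi=\bar\phi=\bar V=1$, $C=0$ and $H=0$, all the assumptions of Theorem~\ref{thm:mle} hold except (B-4)(vi) at $\theta=1$.

Under either stationary law, $X_k=0$ and the $Y_k$ are i.i.d.\ geometric, with $\PP(Y_k\ge j)\ge3^{1-j}$ for $j\ge1$. Thus $\PP(3^{Y_n}\ge n)\ge1/n$, and a.s.\ $3^{Y_n}\ge n$ infinitely often. For such $n$, since all terms of the log-likelihood are nonpositive, $n\lik^1_n\le\ln\max c-2^{1-n}4^n$. Hence $\liminf_n\lik_n^1=-\infty$ a.s., whereas $\Lambda(0)$ and $\Lambda(1)$ are finite and $\lik_n^0\to\Lambda(0)$.

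If $\ths=1$, then $\Lambda(1)=\ln(1/4)>\ln(2/9)=\Lambda(0)$, yet $\hat\theta_n=0$ infinitely often, so the conclusion of the theorem fails. If $\ths=0$, our proof applies, although $\lik_n^1$ is not approximated by its stationary version, which tends to $\Lambda(1)$.

\section{Postponed proofs}\label{sec:proofs}

\subsection{Convergence of the MLE}\label{sec:proof-mle}

Fix $\ths$ and work under $\PP=\PP^\ths$. We use two textbook facts.
\begin{enumerate}[label=(\alph*)]
\item If $Z_1,Z_2,\dots$ are identically distributed and integrable, then $Z_k=o(k)$ a.s., by the Borel--Cantelli lemma.
\item If $F_k=F(Y_{-\infty:k})$ with $F$ measurable and bounded above, then $n^{-1}\sum_{k=1}^nF_k\to\EE F_1\in[-\infty,\infty)$ a.s.
\end{enumerate}
Fact (b) is Birkhoff's theorem, with a truncation if the mean is $-\infty$. It applies because (A-1) makes $\PP$ ergodic. Indeed, let $A$ be a shift-invariant event with $\PP(A)>0$. Approximating $A$ by cylinders and shifting them shows that, up to a null set, $A$ depends only on the times $k\le0$. Under $\PP(\cdot\,|\,A)$ the process is therefore stationary and, from time $0$ on, Markov with kernel $K^\ths$. So $\PP(\cdot\,|\,A)=\PP$ and $\PP(A)=1$.

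\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Roman numerals refer to (B-4). Since $Y_0$ has law $\pi_1^\ths G^\ths$, (A-2) and (viii) give
\begin{equation}\label{eq:mom}
\EE\lnp\bar\phi(Y_0)<\infty,\qquad\text{and}\qquad\EE\,\bar\phi(Y_0)<\infty\ \text{ if }C>0.
\end{equation}
The state and the log-density at time $k$, computed from the $m\ge0$ preceding observations, are
\[
X^\theta_{k,m}=\psi^\theta\langle Y_{k-m:k-1}\rangle(x_1),\qquad
\ell^\theta_{k,m}=\ln g^\theta(X^\theta_{k,m};Y_k),
\]
so that $\lik^\theta_n=n^{-1}\sum_{k=1}^n\ell^\theta_{k,k-1}$. Both are continuous in $\theta$ by (B-2) and (B-3). By (i) and (ii), the $\ell^\theta_{k,m}$ with $m\ge1$ are bounded above by a common constant.

\medskip\noindent\textbf{Step 1: the infinite past.}
Apply (iii) with $x=\psi^\theta_{Y_{k-m-1}}(x_1)$, and then (v), to get
\begin{equation}\label{eq:cauchy}
\dd(X^\theta_{k,m},X^\theta_{k,m+1})\le\varrho^m\,\bar\phi(Y_{k-m-1}).
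\end{equation}
The right side does not depend on $\theta$. By \eqref{eq:mom} and (a), it is a.s.\ at most $\varrho^m\ee^{o(m)}$, hence summable in $m$. So a.s.\ $X^\theta_{k,m}$ converges, uniformly in $\theta$, to a limit $X^\theta_{k,\infty}$ which is continuous in $\theta$. Put $\ell^\theta_{k,\infty}=\ln g^\theta(X^\theta_{k,\infty};Y_k)$. By (B-2), a.s.,
\begin{equation}\label{eq:joint}
\ell^{\theta'}_{k,m}\longrightarrow\ell^\theta_{k,\infty}\qquad\text{as }(\theta',m)\to(\theta,\infty).
\end{equation}
Likewise $p^\theta(\cdot\,|\,Y_{-\infty:0})=g^\theta(X^\theta_{1,\infty};\cdot)$, which is a probability density, and $\Lambda(\theta)=\EE\,\ell^\theta_{1,\infty}\in[-\infty,\infty)$.

\medskip\noindent\textbf{Step 2: (B-1) holds and $\ths\in\Theta_\star$.}
The hidden chain takes its values in $\Xs_1$ and satisfies $X_k=\psi^\ths\langle Y_{k-m:k-1}\rangle(X_{k-m})$. Hence, by (iii),
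\begin{equation}\label{eq:true}
\dd(X^\ths_{k,m},X_k)\le\varrho^m\,\bar\psi(X_{k-m}).
\end{equation}
By stationarity the right side tends to $0$ in probability as $m\to\infty$, so $X^\ths_{k,\infty}=X_k$ a.s. The conditional density of $Y_1$ given $(X_1,Y_{-\infty:0})$ is therefore $g^\ths(X_1;\cdot)=p^\ths(\cdot\,|\,Y_{-\infty:0})$. It depends on $Y_{-\infty:0}$ alone, and (B-1) follows. Moreover, as $\ln u\le u-1$,
\[
\ell^\theta_{1,\infty}\le\ell^\ths_{1,\infty}+\frac{p^\theta(Y_1\,|\,Y_{-\infty:0})}{p^\ths(Y_1\,|\,Y_{-\infty:0})}-1 .
\]
The ratio has mean $1$ by (B-1), whence $\Lambda(\theta)\le\Lambda(\ths)$.

\medskip\noindent\textbf{Step 3: the likelihood at $\ths$.}
Let $\delta_k=\dd(X^\ths_{k,k-1},X_k)$. By \eqref{eq:true}, $\delta_k\le\varrho^{k-1}\bar\psi(X_1)$. The stationary sequence $Z_k=C\,\dd(x_1,X_k)+\lnp\bar\phi(Y_k)$ is integrable by \eqref{eq:mom}, because summing \eqref{eq:cauchy} gives $\dd(x_1,X_k)\le\sum_{m\ge0}\varrho^m\bar\phi(Y_{k-m-1})$. Thus (vi), (vii) and (a) yield, for $k\ge2$,
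\[
\bigl|\ell^\ths_{k,k-1}-\ell^\ths_{k,\infty}\bigr|\le H(\delta_k)\,\ee^{C\delta_k+Z_k}=O(\varrho^k)\,\ee^{o(k)}\longrightarrow0\quad\text{a.s.}
\]
By (b), it follows that $\lik^\ths_n\to\Lambda(\ths)$ a.s.

\medskip\noindent\textbf{Step 4: the other parameters.}
Let $\theta\notin\Theta_\star$, that is, $\Lambda(\theta)<\Lambda(\ths)$. For an integer $r\ge1$, let $B_r$ be the open ball of center $\theta$ and radius $1/r$, and set
\[
F^r_k=\sup\bigl\{\ell^{\theta'}_{k,m}\;:\;\theta'\in B_r,\ r\le m<\infty\bigr\}.
\]
By continuity, $\theta'$ may be restricted to a countable dense subset of $B_r$. So $F^r_k$ is a measurable function of $Y_{-\infty:k}$, the same for all $k$, and it is bounded above. By \eqref{eq:joint}, $F^r_1$ decreases a.s.\ to $\ell^\theta_{1,\infty}$ as $r\to\infty$. By monotone convergence we can fix $r$ with $\EE F^r_1<\Lambda(\ths)$.

For $k>r$ and $\theta'\in B_r$, we have $\ell^{\theta'}_{k,k-1}\le F^r_k$ by definition. The first $r$ terms of the log-likelihood are continuous on the compact set $\Theta$, hence bounded on it. Therefore, by (b) and Step~3,
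\[
\limsup_{n\to\infty}\,\sup_{\theta'\in B_r}\lik^{\theta'}_n\le\EE F^r_1<\Lambda(\ths)=\lim_{n\to\infty}\lik^\ths_n\quad\text{a.s.}
\]
So a.s.\ $\hat\theta_n\notin B_r$ for all large $n$.

For each integer $j\ge1$, the compact set $\{\theta:\Delta(\theta,\Theta_\star)\ge1/j\}$ is covered by finitely many such balls. (It is empty if $\Lambda(\ths)=-\infty$, since then $\Theta_\star=\Theta$.) Hence a.s.\ $\Delta(\hat\theta_n,\Theta_\star)<1/j$ for all large $n$, and the theorem follows.
\end{proof}

\subsection{Ergodicity}\label{sec:proof-erg}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
By the form of $K$, its invariant probabilities are exactly the measures $\mu(\dd x)G(x;\dd y)$ where $\mu$ is an invariant probability of $R$. So we may work with $R$.

\medskip\noindent\textbf{Step 1: existence.}
This is the Krylov--Bogoliubov argument. By (A-4), the averages $\mu_n=n^{-1}\sum_{k=0}^{n-1}R^k(x_0;\cdot)$ satisfy $\mu_n(V)\le V(x_0)+\beta/(1-\lambda)$, so they are tight. Any weak limit point $\mu$ is invariant by (A-5). As $V$ is lower semicontinuous, $\mu(V)<\infty$.

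\medskip\noindent\textbf{Step 2: continuity of ergodic averages.}
Let $f:\Xs\to[0,1]$ be Lipschitz and, for the chain with kernel $R$ started at $X_0=x$, put
\[
h(x)=\EE_x\Bigl[\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}f(X_k)\Bigr].
\]
We claim that $h$ is continuous at $x_0$. Fix $x$. On the space of sequences $(y_k)_{k\ge0}$, set $u_k=\psi\langle y_{0:k-1}\rangle(x_0)$ and $v_k=\psi\langle y_{0:k-1}\rangle(x)$. Let $Q$, $Q'$ and $\hat Q$ be the laws under which $y_k$, given $y_{0:k-1}$, is drawn from $G(u_k;\cdot)$, $G(v_k;\cdot)$ and $G(\phi(u_k,v_k);\cdot)$ respectively. By (A-7), $\dd(u_k,v_k)\le\rho^k\dd(x_0,x)$. So the averages of $f(u_k)$ and of $f(v_k)$ have the same upper limit $\Phi\in[0,1]$, and
\[
h(x_0)=Q(\Phi),\qquad h(x)=Q'(\Phi).
\]
Let $D=\prod_{k\ge0}\alpha(u_k,v_k)$. Applying (A-8)(i) to each coordinate shows that $Q$ and $Q'$ are both at least the measure $D\,\dd\hat Q$ on cylinder sets, hence on all measurable sets by the monotone class theorem. So $h(x_0)$ and $h(x)$ both lie between $\hat Q(D\Phi)$ and $\hat Q(D\Phi)+\hat Q(1-D)$. By (A-8)(iv), $\hat Q(W(u_k,v_k))\le W(x_0,x)+kb$. With (A-8)(iii), this gives
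\begin{equation}\label{eq:D}
\hat Q(1-D)\le\sum_{k\ge0}\hat Q\bigl(1-\alpha(u_k,v_k)\bigr)\le\dd(x_0,x)\sum_{k\ge0}\rho^k\bigl(W(x_0,x)+kb\bigr).
\end{equation}
By (A-8)(ii) the right side tends to $0$ as $x\to x_0$, which proves the claim.

\medskip\noindent\textbf{Step 3: uniqueness.}
Let $\mu$ be any invariant probability of $R$. Under $\PP_\mu$ the averages of $f(X_k)$ converge a.s.\ by Birkhoff's theorem, so $\mu(h)=\mu(f)$ by dominated convergence. The Markov property gives $Rh=h$, whence, for all $m\ge1$,
\[
\EE_\mu\bigl[(h(X_m)-h(X_0))^2\bigr]=2\mu(h^2)-2\mu(h\,R^mh)=0 .
\]
Thus, for $\mu$-almost every $x$, all the measures $R^m(x;\cdot)$ are carried by the level set $\{h=h(x)\}$. By (A-6) this set meets every neighborhood of $x_0$, so $h(x)=h(x_0)$ by Step~2. Therefore $\mu(f)=h(x_0)$, a number that does not depend on $\mu$. Since Lipschitz functions with values in $[0,1]$ determine a probability measure on $\Xs$, $\mu$ is unique.
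\end{proof}

\begin{thebibliography}{99}

\bibitem{BGKW} F.~Blasques, P.~Gorgi, S.~J. Koopman and O.~Wintenberger. Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. \emph{Electron. J. Stat.} 12 (2018). arXiv:1610.02863.

\bibitem{Br} L.~Breiman. The individual ergodic theorem of information theory. \emph{Ann. Math. Statist.} 28 (1957), 809--811.

\bibitem{Cox} D.~R. Cox. Statistical analysis of time series: some recent developments. \emph{Scand. J. Statist.} 8 (1981), 93--115.

\bibitem{DDM} R.~Douc, P.~Doukhan and E.~Moulines. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. \emph{Stochastic Process. Appl.} 123 (2013), 2620--2647.

\bibitem{DMOH} R.~Douc, E.~Moulines, J.~Olsson and R.~van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 39 (2011), 474--513.

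\bibitem{DRS} R.~Douc, F.~Roueff and T.~Sim. Handy sufficient conditions for the convergence of the maximum likelihood estimator in observation-driven models. \emph{Lith. Math. J.} 55 (2015), 367--392. arXiv:1506.01831.

\bibitem{DN} P.~Doukhan and M.~H. Neumann. Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56 (2019). arXiv:1711.04282.

\bibitem{FZ} C.~Francq and J.-M. Zako\"{\i}an. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10 (2004), 605--637.

\bibitem{HMS} M.~Hairer, J.~C. Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149 (2011), 223--259.

\bibitem{Maker} P.~T. Maker. The ergodic theorem for a sequence of functions. \emph{Duke Math. J.} 6 (1940), 27--30.

\bibitem{Pf} J.~Pfanzagl. On the measurability and consistency of minimum contrast estimates. \emph{Metrika} 14 (1969), 249--272.

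\bibitem{SDR} T.~Sim, R.~Douc and F.~Roueff. General-order observation-driven models: ergodicity and consistency of the maximum likelihood estimator. \emph{Electron. J. Stat.} 15 (2021). arXiv:2106.05201.

\bibitem{SM} D.~Straumann and T.~Mikosch. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34 (2006), 2449--2495.

\bibitem{Wald} A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20 (1949), 595--601.

\end{thebibliography}

\end{document}
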